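# Worst-case iteration counts of level-set methods for the numerical radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-set methods for the numerical radius of an $n\times n$ matrix solve one generalized eigenvalue problem of order $2n$ per pass. With local optimization added, as proposed by Mitchell, one or two passes are typical. We show that in exact arithmetic the worst case is $\Theta(n^2)$ passes, with bounds $n^2$ above and about $n^2/24$ below. The lower bound holds for every optimizer that stays put when started at a strict local maximizer. It persists when the midpoint restart is replaced by any continuous rule that keeps a fixed relative distance from the ends of each level-set interval, even a rule that inspects the whole matrix. With relative tolerance $\varepsilon\le 1/2$ and $n\ge\log(1/\varepsilon)$, the worst case of these methods is $\Theta(\log(1/\varepsilon))$, the same order as bisection. Finally, uniformly random restarts followed by hill climbing can also need $\Omega(n^2)$ passes in exact arithmetic, with probability at least one half.

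**Notation:** $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ the spectral radius, $\lambda_{\max}(\cdot)$ the largest eigenvalue of a Hermitian matrix, and $\mathbf i=\sqrt{-1}$.

## 1 Introduction

The *numerical radius* of $A\in\mathbb C^{n\times n}$ is
$$r(A):=\max\{|x^*Ax| : \|x\|=1\}.$$
It limits the transient growth of the system $x_{k+1}=Ax_k$ through the inequality $\|A^k\|\le 2r(A)^k$. Computing it amounts to globally maximizing an eigenvalue function of one angle, which may have many local maximizers.

In 1990, Boyd and Balakrishnan [BB90] and Bruinsma and Steinbuch [BS90] introduced the level-set iteration for the $\mathcal H_\infty$ norm. It finds the intervals on which the objective exceeds the current estimate and restarts from their midpoints. Boyd and Balakrishnan proved that the intervals halve at each pass and that local convergence is quadratic. Genin, Van Dooren, and Vermaut [GVDV98] raised the local order by restarting from the maximizers of cubic interpolants. In 2005, building on a test of He and Watson [HW97], Mengi and Overton [MO05] carried the midpoint iteration over to $r(A)$. Its quadratic convergence was proved by Gürbüzbalaban [Gür12].

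Benner and Mitchell [BM18] then inserted a local optimization after each restart, and Mitchell [Mit20] did the same for $r(A)$. On every test problem in [Mit20], the resulting method needs only one or two level-set computations, and the hybrid algorithm of that paper prices it at a single one. In exact arithmetic, the method also terminates after finitely many passes. It is therefore natural to ask whether it, or a variant with better restart points, admits a small bound on the number of passes. We are not aware of an earlier lower bound in terms of $n$.

We show that the worst case is quadratic in $n$, and that no continuous, safeguarded choice of restart points changes this order. Counting each level-set computation as $n^3$ operations, the worst-case work is thus of order $n^5$. On our examples, each of the first $\Omega(n^2)$ restarts lands *exactly* on a strict local maximizer, so the quality of the optimizer is irrelevant. We also determine the worst-case dependence on the tolerance when $n$ is large.

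The construction combines three classical tools: the secular equation of an arrowhead matrix [OS90], polynomials with prescribed behavior on widely separated scales, in the spirit of Viro's patchworking [IV96], and the Poincaré–Miranda theorem [Kul97].

We state the class of methods in §2 and prove the upper bounds in §3. The difficult matrices are built in §4 and used in §5 to prove the lower bounds. In §6 we discuss the scope of the results.

## 2 The numerical radius and the level-set iteration

Throughout, $A$ is non-normal. Define
$$H_A(\theta):=\tfrac12\big(e^{\mathbf i\theta}A+e^{-\mathbf i\theta}A^*\big),\qquad h_A(\theta):=\lambda_{\max}(H_A(\theta)),\qquad \varrho_A(\theta):=\rho(H_A(\theta)).$$
We drop the subscript when the matrix is clear.

*Remark 1.* The following facts are standard; see [Mit20, §2] and [Kat82].

- (A1) $\varrho(\theta)=\max\{h(\theta),h(\theta+\pi)\}$ is positive and has period $\pi$, and its maximum is $r(A)$.
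- (A2) For some angle $\theta_\circ$, we have $\varrho(\theta)\ge r(A)\cos(\theta-\theta_\circ)$ for all $\theta$.
- (A3) The eigenvalues of $H(\theta)$ can be labeled as real analytic functions of $\theta\in\mathbb R$.

An angle $\theta\in[0,\pi)$ is a *$\gamma$-level point* if $\gamma$ or $-\gamma$ is an eigenvalue of $H(\theta)$. When there are finitely many level points, they are obtained from the unimodular eigenvalues of a pencil of order $2n$ [MO05, Theorem 3.1].

A *$\gamma$-interval* is an interval $(a,b)$ between consecutive level points on which $\varrho>\gamma$. It is *regular* if, at each end, exactly one eigenvalue of $H$ has modulus at least $\gamma$ (counting multiplicity) and $\varrho'\neq0$.

**Definition 2.1.** Let $\alpha\in(0,\frac12]$. An *$\alpha$-admissible restart rule* assigns to each $\gamma$-interval a point $\mathcal R(A,\gamma,a,b)$ such that

- (B1) $a+\alpha(b-a)\le\mathcal R(A,\gamma,a,b)\le b-\alpha(b-a)$, and
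- (B2) $\mathcal R$ is continuous on the set of quadruples $(A,\gamma,a,b)$ for which the interval is regular.

The midpoint rule is $\frac12$-admissible. On a regular interval, the cubic Hermite interpolant of [GVDV98] has its maximizer in the middle third. That rule is therefore $\frac13$-admissible once it is clipped on the other intervals.

---

**Algorithm 1** Level-Set Iteration with Local Optimization

**Input:** $A$, a tolerance $\varepsilon\ge0$, and a restart rule $\mathcal R$.

1. $\mathcal M\leftarrow\{0,\ \operatorname{Arg}\lambda \bmod \pi\}$, where $\lambda$ is an eigenvalue of $A$ of largest modulus
2. **while** $\mathcal M\ne\emptyset$ **do**
3. $\quad\theta_\star\leftarrow$ result of locally maximizing $\varrho$, starting from a best point of $\mathcal M$
4. $\quad\gamma\leftarrow(1+\varepsilon)\varrho(\theta_\star)$
5. $\quad$compute the $\gamma$-level points
6. $\quad\mathcal M\leftarrow\{\mathcal R(A,\gamma,a,b):(a,b)\text{ is a }\gamma\text{-interval}\}$
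7. **end while**

NOTE: With the midpoint rule, this is Algorithm 1 of [Mit20] (Algorithm 3.1 in the revised version), with its default starting angles and without its shortcuts for normal or symmetric problems. All operations are exact. We consider only runs in which line 5 finds finitely many points, which is automatic for $\varepsilon>0$.

---

A *pass* is one execution of the loop. We use the following properties of the optimizer, both of which are assumed in [Mit20].

- (O1) It returns a point that is no lower than its starting point and is either a local maximizer of $\varrho$ or a zero of $\varrho'$.
- (O2) If started at a strict local maximizer, it returns that point.

## 3 Upper bounds on the number of passes

The first bound counts stationary values by Bézout's theorem. The analogous stationary points of linear Hermitian pencils are studied in [SLB19].

**Theorem 3.1.** *Under (O1), Algorithm 1 makes at most $n^2$ passes, for any restart rule and any $\varepsilon\ge0$.*

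*Proof.* The values $\varrho(\theta_\star)$ increase strictly from pass to pass, so it suffices to count them. Choose an analytic eigenvalue $\lambda(\theta)$ with $|\lambda(\theta_\star)|=\varrho(\theta_\star)$. Since $|\lambda|\le\varrho$, property (O1) gives $\lambda'(\theta_\star)=0$.

Write $A=A_1+\mathbf iA_2$ with $A_1,A_2$ Hermitian. Factor $\det(\lambda I-xA_1+yA_2)$ into irreducible forms $P_\nu(x,y,\lambda)$, monic in $\lambda$, of degrees $n_\nu$. For some $\nu$ we have $P_\nu(\cos\theta,\sin\theta,\lambda(\theta))\equiv0$. Differentiating this identity shows that
$$Q_\nu:=x\,\partial_yP_\nu-y\,\partial_xP_\nu$$
also vanishes at $(\cos\theta_\star,\sin\theta_\star,\lambda(\theta_\star))$.

If $Q_\nu\ne0$, it is a form of degree $n_\nu$ with no $\lambda^{n_\nu}$ term, so it is coprime to $P_\nu$. The two forms then have at most $n_\nu^2$ common projective zeros, and each zero determines $|\lambda(\theta_\star)|$. If $Q_\nu=0$, then $P_\nu(\cos\theta,\sin\theta,\cdot)$ does not depend on $\theta$ and supplies at most $n_\nu$ values. The total is at most $\sum n_\nu^2\le n^2$. $\square$

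The second bound is the interval-shrinking argument of [BB90], combined with (A2).

**Theorem 3.2.** *Under (O1) and (B1), for $0<\varepsilon\le1$ the number of passes is at most*
$$3+\frac{\log\big(\pi/(2\sqrt\varepsilon)\big)}{\log\big(1/(1-\alpha)\big)}.$$

*Proof.* Let $\gamma^{(j)}$ be the level in pass $j$, and let $U_j\subset(0,\pi)$ be the set on which $\varrho>\gamma^{(j)}$. Each component of $U_j$ is divided by level points into $\gamma^{(j)}$-intervals, and $U_{j+1}\subset U_j$ contains none of their restart points. A component of $U_{j+1}$ therefore meets at most two adjacent intervals and covers at most the fraction $1-\alpha$ of each. Hence the components of $U_j$ have length at most $\pi(1-\alpha)^{j-1}$.

If pass $j+2$ takes place, then $r(A)>\gamma^{(j+1)}>(1+\varepsilon)\gamma^{(j)}$. By (A2) and $\cos\sqrt\varepsilon\ge1/(1+\varepsilon)$, the set $U_j$ contains an interval of length $2\sqrt\varepsilon$. Comparing the two lengths proves the claim. $\square$

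## 4 A family of difficult matrices

We construct a matrix $B$ for which $h_B$ rises toward $\theta=\pi/2$ in a staircase, with step $j$ at distance about $K^{-j}$ from $\pi/2$. A polynomial of degree $O(d)$ produces $d$ steps. Each term of a secular function brings in a new polynomial at a higher level. All these polynomials share one shift block, so a new term costs only two rows. In this way, $dm$ steps fit into a matrix of order $O(d+m)$.

### 4.1 Realizing a secular function

Let $\psi$ be a real trigonometric polynomial of degree at most $D$. Let $p_1,\dots,p_m$ be polynomials in $e^{\mathbf i\theta}$ of degree at most $D$, and let $\beta_1,\dots,\beta_m>0$. Put
$$\Psi(y,\theta):=\psi(\theta)-\sum_{k=1}^m\frac{|p_k(\theta)|^2}{y+\beta_k}.\tag{1}$$
For complex $\theta$, the functions $\bar p_k$ and $|p_k|^2$ are continued as trigonometric polynomials.

**Lemma 4.1.** *There is a constant $C_D$, depending only on $D$, with the following property. Suppose that $M\ge2$ bounds $m$, all $\beta_k$ and $1/\beta_k$, and the moduli of all coefficients of $\psi$ and the $p_k$. Let $0<\eta\le M^{-C_D}$.*

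*Then there is a strictly upper triangular matrix $B$ of order $D+2+2m$, depending continuously on the coefficients, and a function $\tilde\Psi$ analytic on*
$$\Omega:=\{(y,\theta):\operatorname{Re}y>0,\ |y|<M,\ |\operatorname{Im}\theta|<1\},$$
*such that:*

1. *$|\tilde\Psi-\Psi|\le\eta M^{C_D}$ on $\Omega$;*
2. *for real $(y,\theta)\in\Omega$, the value $\tilde\Psi(y,\theta)$ is real and has the sign of $1+\eta^3y-h_B(\theta)$;*
3. *for real $\theta$, the second largest eigenvalue of $H_B(\theta)$ is at most $1$.*

*Proof.* In this proof, constants depend only on $D$. Let $T_s$ be the upper shift of order $s$ divided by $\cos\frac{\pi}{s+1}$. Set
$$B_0=T_{D+2}\oplus T_2\oplus\dots\oplus T_2,$$
with blocks numbered $0,\dots,m$. The matrix $H_{B_0}(0)$ has the eigenvalue $1$ with orthonormal eigenvectors $x_0,\dots,x_m$, where $x_k$ is positive on block $k$ and zero elsewhere. Its other eigenvalues are at most $1-c$, for a constant $c>0$.

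Let $\Delta(\theta)$ be diagonal, with entry $e^{\mathbf i\ell\theta}$ in position $\ell$ of each block. For $B=B_0+\eta^2E$, we have
$$\Delta H_B(\theta)\Delta^{-1}=H_{B_0}(0)+\eta^2V(\theta),\qquad V:=\Delta H_E\Delta^{-1}.$$
An entry $\xi$ of $E$ whose row and column have positions $\ell$ and $\ell'$ within their blocks contributes $\frac12\xi e^{\mathbf i(1+\ell-\ell')\theta}$ to the same entry of $V$. It contributes the conjugate to the transposed entry.

We use the following entries of $E$, all of which lie above the diagonal:

- $(1,\ell')$ with $2\le\ell'\le D+2$ in block $(0,0)$, giving the frequencies $0,-1,\dots,-D$;
- $(\ell,2)$ with $1\le\ell\le D+1$ in block $(0,k)$, giving the frequencies $0,\dots,D$;
- $(1,2)$ in block $(k,k)$, giving a constant.

These can be chosen, as real-linear functions of the coefficients and the $\beta_k$, so that
$$F(\theta):=\big[x_k^TV(\theta)x_{k'}\big]=\begin{bmatrix}-\psi&\sqrt\eta\,p^T\\ \sqrt\eta\,\bar p&-\eta\operatorname{diag}(\beta_k)\end{bmatrix}.$$
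Moreover, $\|V(\theta)\|\le M^C$ for $|\operatorname{Im}\theta|<1$.

Now consider $(1+\eta^3y)I-H_{B_0}(0)-\eta^2V$ on $\Omega$. If $C_D$ is large, its compression to the orthogonal complement of the $x_k$ has an inverse of norm at most $2/c$, and is positive definite for real arguments. The Schur complement of this block is
$$\eta^3yI-\eta^2F+O(\eta^4M^C).$$
Dividing by $\eta^2$ and scaling the last $m$ rows and columns by $\eta^{-1/2}$ gives
$$\begin{bmatrix}\psi&-p^T\\-\bar p&\operatorname{diag}(y+\beta_k)\end{bmatrix}+O(\eta M^C).$$
The trailing block has an inverse of norm at most $2M$, and it too is positive definite for real arguments. Let $\tilde\Psi$ be its Schur complement. This function is analytic and satisfies claim 1.

By additivity of inertia, for real arguments all but one of the eigenvalues of $(1+\eta^3y)I-H_B(\theta)$ are positive, and the smallest has the sign of $\tilde\Psi$. This proves claim 2, and letting $y\downarrow0$ proves claim 3. $\square$

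### 4.2 A single step

For the rest of §4, fix $d\ge1$ and $\alpha\in(0,\frac12]$. Constants, including those in $O(\cdot)$, may depend on $d$ and $\alpha$, but not on $m$, on the step, or on the parameters $K$ and $\sigma$ introduced below.

For $\sigma\in[\alpha,1/\alpha]$ and $1\le i\le d$, define
$$g_\sigma(u):=\big((u-w)^2+\delta^2\big)\big((u-1)^2+\delta^2\big)\big((u+\sigma)^2+\delta^2\big),\qquad G_{i,\sigma}(u):=u^{6i-4}g_\sigma(u).$$
For $0<w<1$, the function $G=G_{i,\sigma}$ satisfies $G'>0$ on $(1,\infty)$ and $G'<0$ on $(-\infty,-\sigma)$, since each factor is monotone there.

**Lemma 4.2.** *The numbers $w\in(0,1)$ and $\delta>0$ can be fixed so that, for all $i$ and $\sigma$, there are points $u_-<-\sigma$, $u_0\in(0,w)$, and $u_+>1$, continuous in $\sigma$, with the following properties.*

- *(C1) $G'(u_0)=0>G''(u_0)$ and $G(u_-)=G(u_0)=G(u_+)$.*
- *(C2) The ratio $u_+/(u_+-u_-)$ is greater than $1-\alpha$ when $\sigma=\alpha$, and less than $\alpha$ when $\sigma=1/\alpha$.*
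- *(C3) $G(w)<G(u_0)$ and $G(-\sigma)<G(-\sigma/2)$.*

*Proof.* First let $\delta=0$. The zeros of $G$ are then $-\sigma,0,w,1$, and $(\log G)''<0$ between them. Hence $G$ has a unique maximizer $u_0$ in $(0,w)$, and it is nondegenerate. The points $u_\pm$ exist by monotonicity, and (C3) is immediate.

As $w\to0$, we have $G(u_0)\to0$, so $u_+\to1$ and $u_-\to-\sigma$, uniformly in $\sigma$. The ratio in (C2) tends to $1/(1+\sigma)$, and so (C2) holds for small $w$. Fix such a $w$. By the implicit function theorem and compactness, all three properties persist for small $\delta>0$. $\square$

### 4.3 The staircase

**Example 4.3.** Let $m\ge1$, $N=dm$, and $D=3d+1$. Take a large number $K$ and parameters $\sigma=(\sigma_1,\dots,\sigma_N)\in[\alpha,1/\alpha]^N$. For $1\le k\le m$, put
$$j_k=(k-1)d+1,\qquad \omega_k=K^{(4dD+1)k},\qquad \beta_k=\omega_k/K,$$
and define
$$f_k(s):=\omega_k\Big(\frac{s}{K^{j_k}}\Big)^2\prod_{j=j_k}^{kd}g_{\sigma_j}\Big(\frac{s}{K^{j}}\Big),\qquad S(y,s):=\sum_{k=1}^m\frac{f_k(s)}{y+\beta_k}.$$
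For real $u$ we have $g_\sigma(u)=|(u-w+\mathbf i\delta)(u-1+\mathbf i\delta)(u+\sigma+\mathbf i\delta)|^2$. Thus $f_k=|q_k|^2$ on the real line, for a polynomial $q_k$ of degree $D$ that is continuous in $\sigma$.

With $\vartheta=(\theta-\pi/2)/2$ and $s=\cot\vartheta$, set
$$\psi(\theta)=\sin^{2D}\vartheta=(1+s^2)^{-D},\qquad p_k(\theta)=e^{\mathbf iD\vartheta}\sin^D\!\vartheta\;q_k(s).$$
These have the form required in §4.1, and (1) becomes $\Psi=\psi\cdot(1-S)$. Let $B=B(\sigma)$ be the matrix of Lemma 4.1, with $M$ and $\eta$ as chosen in Proposition 4.5 below.

To describe step $j$, write $j=(k-1)d+i$ with $1\le i\le d$, and let $G=G_{i,\sigma_j}$. We use the coordinate $u=s/K^j$, so that
$$\theta=\frac\pi2+2\arctan\frac{K^{-j}}{u}.\tag{2}$$
The point $u=\infty$ corresponds to $\theta=\pi/2$. The height scale of step $j$ is
$$Y_j:=\omega_kK^{(3i+2)(i-1)}\prod_{j<j'\le kd}g_{\sigma_{j'}}(0).$$
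These scales satisfy $c\,\omega_k\le Y_j\le C\omega_kK^{3d^2}$ and $Y_{j+1}\ge cKY_j$.

**Lemma 4.4.** *For real $u$, we have*
$$f_k(K^ju)\le CY_ju^2\ \text{ if }|u|\le1,\qquad f_k(K^ju)\ge cY_ju^2\ \text{ if }|u|\ge1.\tag{3}$$
*Next, fix $L\ge1$ and let $K$ be large. For complex $u,z$ with $|u|\le L$ and $\operatorname{Re}z\ge1/L$,*
$$S(Y_jz,K^ju)=\frac{f_k(K^ju)}{Y_jz+\beta_k}+O(1/K).\tag{4}$$
*If also $|u|\ge1/L$, then*
$$S(Y_jz,K^ju)=\frac{G(u)}{z}+O(1/K).\tag{5}$$
*The constants in (4) and (5) may depend on $L$.*

*Proof.* On the real line, $g_\sigma(v)$ lies between constant multiples of $\max\{1,|v|\}^6$. Applying this to each factor of $f_k$ gives (3).

For (4), we bound the terms with $k'\ne k$. If $k'>k$, every factor $g$ of $f_{k'}(K^ju)$ is bounded, and $j-j_{k'}\le-(k'-k)$. Hence
$$\frac{|f_{k'}(K^ju)|}{|Y_jz+\beta_{k'}|}\le\frac{C\omega_{k'}K^{2(j-j_{k'})}}{\beta_{k'}}\le CK^{1-2(k'-k)}.$$
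If $k'<k$, then $j-j_{k'}\le2d(k-k')$. Since $f_{k'}$ has degree $2D$,
$$|f_{k'}(K^ju)|\le C\omega_{k'}K^{4dD(k-k')}=C\omega_kK^{-(k-k')},$$
while $|Y_jz+\beta_{k'}|\ge c\,\omega_k$. Both geometric series sum to $O(1/K)$.

For (5), the factors of $f_k(K^ju)$ with $j'<j$ equal $(K^{j-j'}u)^6(1+O(1/K))$. Those with $j'>j$ equal $g_{\sigma_{j'}}(0)(1+O(1/K))$. Therefore $f_k(K^ju)=Y_j(G(u)+O(1/K))$. Since $\beta_k/Y_j=O(1/K)$, equation (5) follows from (4). $\square$

Fix constants $z_\pm$ such that, for all $i$ and $\sigma$,
$$0<2z_-<G(u_0),\qquad z_+>1+\max_{[u_-,u_+]}G.$$

**Proposition 4.5.** *There are constants $L$, $K_0$, and $C_*$ such that the following holds for all $K\ge K_0$, with $\eta=K^{-C_*m}$. For every $j$ and $\sigma$, regard*
$$z_j:=\frac{h_B-1}{\eta^3Y_j}$$
*as a function of $u$ through (2). Then:*

- *(D1) $z_j<z_-$ for $|u|\le1/L$, and $z_j>z_+$ for $|u|\ge L$, including $u=\infty$.*
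- *(D2) On the window $1/L\le|u|\le L$, the function $z_j$ is smooth, and $z_j-G$ and its first two derivatives are $O(1/K)$.*

*The points $u_0$, $u_\pm$, $w$, $-\sigma_j$, and $-\sigma_j/2$ lie in the interior of the window.*

*Proof.* Choose $L$ large and then $K$ large. The last assertion then holds, and (3) and (4) give
$$S(Y_jz_-,K^ju)\le\tfrac12\ \text{ for }|u|\le1/L,\qquad S(Y_jz_+,K^ju)\ge2\ \text{ for }|u|\ge L.$$

We next record how far $\Psi$ is from zero in these two ranges. For bounded $u$, real or complex, we have $|\psi|\ge cK^{-2DN}$. In the first range, therefore,
$$\Psi(Y_jz_-,\theta)\ge\tfrac12\psi\ge cK^{-2DN}.$$
In the second range, $f_k(s)\ge c\,\omega_k(s/K^N)^{2D}$ and $|s|\ge1$, so $\psi f_k\ge c\,\omega_kK^{-2DN}$. Thus
$$\Psi(Y_jz_+,\theta)\le-\tfrac12\psi S\le-\frac{\psi f_k}{2(Y_jz_++\beta_k)}\le-cK^{-2DN-3d^2}.$$

Take $M=K^{C'm}\ge K$, with the constant $C'$ so large that three conditions hold:

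- the hypothesis of Lemma 4.1 is satisfied;
- $1/M$ is smaller than the lower bounds on $|\psi|$ and $|\Psi|$ just obtained;
- $M>|Y_jz|$ for all the bounded values of $z$ used in this proof.

Set $\eta=M^{-C_D-2}$, so that $|\tilde\Psi-\Psi|\le M^{-2}$. Then $\tilde\Psi$ has the same sign as $\Psi$ in both ranges, and Lemma 4.1 gives (D1).

For (D2), note that $G$ is positive on the window. Choose a fixed complex neighborhood of the window on which $\operatorname{Re}G\ge2c_1$, for a constant $c_1>0$. For $u$ in this neighborhood and $|z-G(u)|\le c_1$, equation (5), applied with a larger constant in place of $L$, gives
$$z\,\frac{\tilde\Psi(Y_jz,\theta)}{\psi(\theta)}=z-G(u)+O(1/K).$$
By Rouché's theorem, the left side has exactly one zero $z(u)$ in this disk. This zero is analytic in $u$ and equals $G(u)+O(1/K)$. For real $u$ it is real, by uniqueness, and so it equals $z_j$ by Lemma 4.1. Cauchy's estimates now give (D2). $\square$

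## 5 Lower bounds on the number of passes

### 5.1 Admissible restart rules

We tune the parameters $\sigma_j$ so that each restart hits the top of the next step. The tool is the Poincaré–Miranda theorem [Kul97]. It states that a continuous map $\Gamma$ from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for every $j$, the component $\Gamma_j$ is negative on the face where the $j$th coordinate is smallest and positive on the opposite face.

**Theorem 5.1.** *For each $d\ge1$ and $\alpha\in(0,\frac12]$, there is a constant $C$ with the following property. Let $m\ge1$, $n\ge3d+2m+4$, and $0\le\varepsilon\le e^{-Cm}$. For every $\alpha$-admissible restart rule, there is a matrix $A\in\mathbb C^{n\times n}$ on which Algorithm 1 makes at least $dm$ passes, with every optimizer satisfying (O2).*

*Proof.* Use Example 4.3 with $K$ a sufficiently large constant. Choose $C$ so that $\varepsilon\le\eta^3/K$.

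*The matrix.* By (C1) and (D2), the function $z_j$ has a unique critical point near $u_0$, and it is a strict local maximizer. Let $\theta_j$ be the corresponding angle and put $\gamma_j=h_B(\theta_j)$. Both are continuous in $\sigma$. In the units of $z_j$, both $\gamma_j$ and $\hat\gamma_j:=(1+\varepsilon)\gamma_j$ equal $G(u_0)+O(1/K)$. Since $Y_{j+1}\ge cKY_j$, we have $1<\gamma_1<\gamma_2<\cdots$ and
$$\gamma_{j+1}>1+\eta^3Y_jz_+.\tag{6}$$

Define
$$A=A(\sigma):=[\gamma_1]\oplus B(\sigma)\oplus0,$$
where the zero block, possibly empty, brings the order to $n$. For $\theta\in[\pi,2\pi]$ we have $|s|\le1$, so (D1) with $j=1$ gives $h_B(\theta)<\gamma_1$. Consequently, $\theta=0$ is a strict local maximizer of $\varrho_A$, with value $\gamma_1$. Also, on $[0,\pi)$ we have $\varrho_A=h_B$ wherever either function exceeds $\gamma_1$.

*The central interval.* Recall that $G$ is strictly monotone near and beyond $u_\pm$, with nonzero derivative. By (D1) and (D2), the function $h_B$ therefore exceeds $\hat\gamma_j$ on an interval $(a_j,b_j)$ containing $\pi/2$, and crosses this level transversally at both ends. The ends are continuous in $\sigma$, and their $u$-coordinates are $u_\pm+O(1/K)$.

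By claim 3 of Lemma 4.1 and the preceding paragraph, no other eigenvalue of $H_A$ has modulus as large as $\hat\gamma_j$ on $[a_j,b_j]$. Thus $(a_j,b_j)$ is a regular $\hat\gamma_j$-interval of $A$.

Outside this interval, (D1), (D2), and the choice of $z_+$ give $z_j<z_+$. With (6), it follows for $j<N$ that
$$\varrho_A<\gamma_{j+1}\quad\text{on }[0,\pi)\setminus(a_j,b_j).\tag{7}$$

*Tuning.* Fix $\sigma_N=1$. For $1\le j<N$, define
$$\Gamma_j(\sigma):=\mathcal R\big(A(\sigma),\hat\gamma_j,a_j,b_j\big)-\theta_{j+1}.$$
This function is continuous by (B2). By (2),
$$a_j-\tfrac\pi2=2K^{-j}\Big(\tfrac1{u_-}+O(\tfrac1K)\Big),\qquad b_j-\tfrac\pi2=2K^{-j}\Big(\tfrac1{u_+}+O(\tfrac1K)\Big),\qquad \theta_{j+1}-\tfrac\pi2=O(K^{-j-1}).$$
Hence
$$\frac{\theta_{j+1}-a_j}{b_j-a_j}=\frac{u_+}{u_+-u_-}+O(1/K).$$
By (C2) and (B1), we get $\Gamma_j<0$ when $\sigma_j=\alpha$ and $\Gamma_j>0$ when $\sigma_j=1/\alpha$, whatever the other parameters are. The Poincaré–Miranda theorem gives a $\sigma$ at which all the $\Gamma_j$ vanish. (For $N=1$ there is nothing to tune.)

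*The run.* Since $B$ is nilpotent, $\gamma_1$ is the only nonzero eigenvalue of $A$. Line 1 therefore sets $\mathcal M=\{0\}$, and by (O2) the first pass uses the level $\hat\gamma_1$.

Suppose that pass $j<N$ uses the level $\hat\gamma_j$. The interval $(a_j,b_j)$ contributes the restart point $\theta_{j+1}$. By (7), every other restart point is lower. The optimizer is thus started at the strict local maximizer $\theta_{j+1}$ and stays there, so pass $j+1$ uses the level $\hat\gamma_{j+1}$. By induction, there are at least $N=dm$ passes. $\square$

*Remark 2.* The proof uses (B1) and (B2) only on the regular intervals $(a_j,b_j)$, so it also covers the unclipped cubic rule. It covers the iteration with no local optimization as well, since doing nothing satisfies (O2). The matrix $A$ is not normal, real, or purely imaginary, so the shortcuts in [Mit20] do not apply to it.

**Corollary 5.2.** *Fix an $\alpha$-admissible restart rule and an optimizer satisfying (O1) and (O2). Let $\mathcal N(n,\varepsilon)$ be the largest number of passes made by Algorithm 1 on matrices of order $n$.*

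1. *For $n\ge10$, and for $\varepsilon=0$ or any $\varepsilon$ sufficiently small in terms of $n$ and $\alpha$,*
$$\Big\lfloor\frac{n-4}{6}\Big\rfloor\Big\lfloor\frac{n-4}{4}\Big\rfloor\le\mathcal N(n,\varepsilon)\le n^2.$$

2. *For $n\ge2$ and $0<\varepsilon\le\frac12$, there are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that*
$$c_\alpha\min\{n,\log(1/\varepsilon)\}\le\mathcal N(n,\varepsilon)\le C_\alpha\log(1/\varepsilon).$$

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For the first lower bound, apply Theorem 5.1 with $d=\lfloor(n-4)/6\rfloor$ and $m=\lfloor(n-4)/4\rfloor$. For the second, take $d=1$ and
$$m=\min\big\{\lfloor(n-7)/2\rfloor,\ \lfloor C^{-1}\log(1/\varepsilon)\rfloor\big\}.$$
If this $m$ is less than one, then $\min\{n,\log(1/\varepsilon)\}$ is bounded, and the claim holds because at least one pass is made. $\square$

### 5.2 Random restarts

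A random restart point is almost never a local maximizer, so one might hope to escape Theorem 5.1 by randomizing. This does not help when the optimizer is a *hill climb*, meaning that $\varrho$ is nondecreasing along the segment from the starting point to the returned point. No tuning is needed in this case.

**Theorem 5.3.** *Let $\varepsilon=0$. Suppose that each restart point is drawn uniformly from its interval, using fresh randomness, and that the optimizer is a hill climb. For $n\ge3d+2m+4$, there is a matrix of order $n$ on which Algorithm 1 makes at least $dm$ passes with probability at least $\frac12$.*

*Proof.* Take the matrix $A$ from the proof of Theorem 5.1, with $\alpha=\frac12$, all $\sigma_j=1$, and $K$ to be chosen. Call pass $j$ *low* if its level is below $1+\eta^3Y_jz_+$. A hill climb cannot leave a strict local maximizer, so the first pass is low.

Suppose that pass $j<N$ is low. By (D1) and claim 3 of Lemma 4.1, the arc $|s|\ge LK^j$ lies in a single level-set interval. That interval has length at least $cK^{-j}$. Its restart point therefore satisfies $|s|\le K^{j+1}/L$, except with probability $O(1/K)$. All other restart points satisfy $|s|<LK^j\le K^{j+1}/L$.

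Outside this exceptional event, the climb starts at $|u|\le1/L$ in the coordinate of step $j+1$. It stays in $(0,\pi)$ because it stays above $\gamma_1$. By (C3) and (D2), it cannot pass through $u_0$ and then $w$, or through $-\frac12$ and then $-1$. It therefore ends in $-1<u<w$, where $z_{j+1}<z_+$, and pass $j+1$ is low.

The probability of an exception in the first $dm$ passes is $O(dm/K)$. This is at most $\frac12$ for large $K$. $\square$

## 6 Conclusion

In exact arithmetic, the level-set method with local optimization needs $\Theta(n^2)$ generalized eigenvalue computations in the worst case. No admissible restart rule improves this order, and neither does any optimizer satisfying (O2). When $n\ge\log(1/\varepsilon)$, these methods also have the same worst-case order in the tolerance as bisection. The one or two passes observed in [Mit20] thus describe typical inputs and cannot be turned into a general guarantee.

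Our examples do not contradict those experiments. Their fields of values are extremely close to a disk, and Theorem 3.2 shows that quadratically many passes require a tolerance of $e^{-\Omega(n^2)}$. For $\varepsilon=2^{-52}$, that theorem limits the exact midpoint method to 29 passes.

We have not estimated how the constant in Theorem 5.1 grows with $d$. The precise worst case therefore remains open for tolerances between the two regimes of Corollary 5.2.

## References

- [BB90] S. Boyd and V. Balakrishnan. A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. *Syst. Cont. Lett.*, 15:1–7, 1990.
- [BM18] P. Benner and T. Mitchell. Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization. *SIAM J. Sci. Comput.*, 40(5):A3609–A3635, 2018.
- [BS90] N. A. Bruinsma and M. Steinbuch. A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix. *Syst. Cont. Lett.*, 14(4):287–293, 1990.
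- [Gür12] M. Gürbüzbalaban. *Theory and methods for problems arising in robust stability, optimization and quantization*. PhD thesis, New York University, 2012.
- [GVDV98] Y. Genin, P. Van Dooren, and V. Vermaut. Convergence of the calculation of $\mathcal H_\infty$-norms and related questions. In *Proceedings of MTNS-98*, 1998.
- [HW97] C. He and G. A. Watson. An algorithm for computing the numerical radius. *IMA J. Numer. Anal.*, 17(3):329–342, 1997.
- [IV96] I. Itenberg and O. Viro. Patchworking algebraic curves disproves the Ragsdale conjecture. *Math. Intelligencer*, 18(4):19–28, 1996.
- [Kat82] T. Kato. *A Short Introduction to Perturbation Theory for Linear Operators*. Springer, 1982.
- [Kul97] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104(6):545–550, 1997.
- [Mit20] T. Mitchell. Convergence rate analysis and improved iterations for numerical radius computation. arXiv:2002.00080, January 2020; revised October 2021.
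- [MO05] E. Mengi and M. L. Overton. Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. *IMA J. Numer. Anal.*, 25(4):648–669, 2005.
- [OS90] D. P. O'Leary and G. W. Stewart. Computing the eigenvalues and eigenvectors of symmetric arrowhead matrices. *J. Comput. Phys.*, 90(2):497–505, 1990.
- [SLB19] Y. Su, T. Lu, and Z. Bai. 2D eigenvalue problems I: Existence and number of solutions. arXiv:1911.08109, 2019.
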